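# Optimal Regret for Safe Learning Control of Linear Systems Under Worst-Case Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well an uncertain linear system can be controlled when it must remain in a polytopic safe set $S$ throughout learning and the disturbance is an arbitrary sequence in a known polytope $W$. No excitation, boundary-visiting or statistical condition is imposed. The state is measured, and the parameters lie in a known polytope. A given backup gain keeps $S$ invariant for all these parameters and contracts the eroded set $E=S\ominus(W-W)$ on the true plant. For any known Lipschitz stage cost, we construct a controller that never leaves $S$. Its $T$-step cost exceeds the optimal worst-case cost of a known-model nonlinear controller confined to $E$ by $O(T^{(r-1)/(r+1)})$. Here $r\ge2$ bounds the number of uncertain parameter directions seen by any one facet of $S$ or $W$; for $r=1$ the bound is $O(\log^2T)$. Both the rate and the set $E$ are optimal. For each $r\ge2$, a fixed problem forces this rate even if safety is required only with probability $1/2$. For every admissible $S$ and $W$, allowing the benchmark one translate of $W$ that protrudes from $E$ makes the regret linear for some prior. Safety is enforced by one linear program per step. The layer that optimizes performance is not claimed to be computationally efficient.

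## I. Introduction

Data-based safe control computes a feedback that keeps a set invariant for every model compatible with the measurements [1], [2]. Modares, Ghiasi, Kiumarsi and Modares [1] combine such a design with prior knowledge and repeat it as online data shrink the model set. For convergence, they appeal to the $1/T$ rates of set-membership identification [3]. They point out that these rates need disturbances that visit the boundary of their bounding set, and exciting data that are hard to collect safely. They leave this difficulty open. The underlying question is how much of the known-model performance a safe controller can recover, and how quickly, when only a disturbance bound is available.

Regret bounds for safe learning are available under stochastic disturbances. For constrained linear quadratic control, the rate is $\tilde O(T^{2/3})$ with robust constraints [4] and $\tilde O(\sqrt T)$ with chance constraints [5]. Tight noise bounds give logarithmic regret in stochastic linear bandits [6]. Safety can also make linear regret unavoidable [7]. Under worst-case disturbances, the model set need not shrink to a point [8], and identification can require exponentially many samples [9]. Sokolov [10] showed that near-optimal worst-case performance is nevertheless attainable asymptotically, without constraints on the transient. Consistent model chasing gives finitely many mistakes [11] and the optimal peak for a scalar plant [12]. Adaptive safety filters [13] guarantee constraint satisfaction. To our knowledge, no optimal regret rate has been established for safe control under worst-case disturbances.

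This paper obtains that rate, under the backup assumption stated in the abstract.

- **Safety.** A linear programming filter keeps the state in $S$. Its total modification of inputs that would keep the true plant in $E$ is $O(T^{(r-1)/(r+1)})$ (Theorem 1).
- **Performance.** For $r\ge2$, one controller attains regret $O(T^{(r-1)/(r+1)})$ for every horizon and every disturbance sequence. The benchmark is the best worst-case cost among all causal controllers that know the plant and remain in $E$ (Theorem 2).
- **Optimality.** In general, the exponent cannot be lowered (Theorem 3) and $E$ cannot be enlarged (Theorem 4).

Thus, in the worst case, the average excess cost decays as $1/T$, up to logarithms, only when $r=1$. Prior knowledge that lowers $r$ improves the exponent itself. The constants may be exponential in the dimensions.

Several ingredients come from earlier work. Scaling an input toward a safe one is used in [5], and favoring models with low optimal cost goes back at least to [10]. The set $W-W$ reflects the identification limit of [8]. Volumes of parallel bodies serve as potentials in [14], and halving with a restricted class of predictors is studied in [15]. Here these ideas are combined with a way of selecting and switching control policies whose cost does not exceed the unavoidable cost of safety.

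**Notations and Definitions.** The norm $|\cdot|$ is Euclidean (Frobenius for matrices), and $\mathbb B$ is its unit ball. Sums of sets are Minkowski sums, and $S\ominus V=\{x:x+V\subseteq S\}$. The $j$-th row of $H$ is $H_j$. For $\theta=[A\ \ B]$, we write $\theta(x,u)=Ax+Bu$. For an integer $r\ge1$, put
$$\beta=\frac{r-1}{r+1}.$$
From Section III on, $C$ and $\gamma$ denote positive constants that may change between occurrences. They depend only on the known data in Assumptions 1–4, and never on the true plant, the cost, the horizon or the disturbance.

## II. Operations on Nested Convex Sets

This section proves three geometric estimates. The first bounds the total depth of successive cuts of a convex set.

**Lemma 1.** Let $P_0\supseteq\dots\supseteq P_N$ be nonempty compact convex sets of row vectors, with $\dim P_0\le r$ and $\operatorname{diam}P_0\le D$. For vectors $|z_k|\le Z$, let
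$$d_k=\max_{p\in P_{k-1}}pz_k-\max_{p\in P_k}pz_k .$$
Then $\sum_kd_k^{(r+1)/2}\le C(r,D,Z)$. Consequently, $\sum_kd_k\le C'(r,D,Z)N^\beta$.

*Proof:* Embed $P_0$ isometrically in $\mathbb R^r$, and suppose $d_k>0$. A maximizer $p$ over $P_{k-1}$ has distance $d\in[d_k/Z,D]$ from $P_k$. Hence there is a unit vector $v$ with $v\cdot(q-p)\le-d$ for all $q\in P_k$. The cap
$$\{q\in p+D\mathbb B:\ v\cdot(q-p)>D-d\}$$
lies in $P_{k-1}+D\mathbb B$ and misses $P_k+D\mathbb B$. Up to a null set, it contains a cone of height $d$ and base radius $\sqrt{Dd}$. Its volume is therefore at least a constant times $d^{(r+1)/2}$.

The caps for different $k$ are disjoint and lie in a ball of radius $2D$. This proves the first claim. The second follows from Hölder's inequality. ∎

The next lemma uses Helly's theorem and the following theorem of Dudley [16]. If $F$ is a nonempty compact convex subset of a ball of radius $D$ in $\mathbb R^r$ and $0<\eta\le1$, then some intersection $Q$ of at most $C(r,D)\eta^{-(r-1)/2}$ closed halfspaces satisfies $F\subseteq Q\subseteq F+\eta\mathbb B$.

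**Lemma 2.** Let $\mathcal L$ be a finite family of $Z$-Lipschitz affine functions on $\mathbb R^r$, with $Z\ge1$, and let $0<\varepsilon\le1$. There is a subfamily $\mathcal L'$ of at most $C(r,D,Z)\varepsilon^{-(r-1)/2}$ members with the following property. At each point of $D\mathbb B$ where some member of $\mathcal L$ is at least $\varepsilon$, some member of $\mathcal L'$ is positive.

*Proof:* Let $F=\{p\in D\mathbb B:f(p)\le0\text{ for all }f\in\mathcal L\}$. If $F$ is empty, Helly's theorem gives at most $r+1$ members whose positivity sets cover $D\mathbb B$.

Otherwise, take $Q$ from Dudley's theorem with $\eta=\varepsilon/(2Z)$. For each halfspace $Q_l$ defining $Q$, the convex set $D\mathbb B\setminus Q_l$ misses $F$. By Helly's theorem, it is covered by the positivity sets of at most $r+1$ members. Let $\mathcal L'$ collect these members over all $l$. A point where some $f\ge\varepsilon$ has distance at least $\varepsilon/Z$ from $F$, so it lies outside some $Q_l$. ∎

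**Lemma 3.** Let $\Phi_0\le\dots\le\Phi_N$ be $L$-Lipschitz functions from $\mathbb R^n$ to $[-L,L]$, and let $x_1,\dots,x_N$ lie in a compact set $S$. Then
$$\sum_k(\Phi_k-\Phi_{k-1})(x_k)\le C(n,L,S)N^{n/(n+1)}.$$

*Proof:* Let $d_k\le2L$ be the $k$-th term. The nonnegative function $\Phi_k-\Phi_{k-1}$ is at least $d_k/2$ on the ball of radius $d_k/(4L)$ about $x_k$. Its integral over $S+\mathbb B$ is thus at least a constant times $d_k^{n+1}$. These integrals sum to at most $2L\operatorname{vol}(S+\mathbb B)$. Hölder's inequality completes the proof. ∎

## III. Problem Formulation

Consider the system
$$x(t+1)=\theta^*z(t)+w(t),\qquad z(t)=(x(t),u(t)),\tag{1}$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unknown $\theta^*=[A^*\ \ B^*]$.

**Assumption 1.** The matrix $\theta^*$ lies in a known compact polytope $\Theta_0$, for example a constrained matrix zonotope.

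**Assumption 2.** The disturbance is an arbitrary sequence in a known compact polytope $W=\{w:Gw\le g\}$, for example a zonotope. The rows of $G$ have unit norm.

**Assumption 3.** The safe set $S=\{x:Hx\le\mathbf 1\}$ is compact. The input set $U$ is compact and convex, and $0\in U$.

Define
$$w_j^+=\max_{w\in W}H_jw,\qquad w_j^-=\min_{w\in W}H_jw,\qquad \omega_j=w_j^+-w_j^-.$$
The eroded safe set is
$$E=S\ominus(W-W)=\{x:H_jx\le1-\omega_j\text{ for all }j\}.$$

**Assumption 4.** Every $\omega_j<1$, and $x(0)\in E$. A backup gain $K$ and a number $\lambda\in(0,1)$ are known such that $KS\subseteq\lambda U$ and

1. $(A+BK)S+W\subseteq S$ for every $[A\ \ B]\in\Theta_0$;
2. $(A^*+B^*K)E+W\subseteq\lambda E$.

The first condition is the robust invariance provided by offline designs such as [1], [2]. The second concerns only the true plant. Remark 2 shows that it cannot be relaxed to $\lambda=1$.

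Let $r\ge1$ be the smallest integer such that
$$\dim\{f\theta:\theta\in\Theta_0\}\le r\quad\text{for every row }f\text{ of }H\text{ or }G.$$
Always $r\le n+m$. If $S$ and $W$ are boxes and each row of $\theta^*$ has at most $k\ge1$ unknown entries, then $r\le k$. Fix $Z\ge1$ with $|z|\le Z$ on $S\times U$.

The stage cost $c:\mathbb R^{n+m}\to\mathbb R$ is known and 1-Lipschitz. By scaling and extension, this covers every Lipschitz cost on $S\times U$, convex or not.

Consider all causal controllers that know $\theta^*$ and keep $x(t)\in E$ and $u(t)\in U$ for every disturbance. Let $V_T^*$ be the smallest worst-case value of $\sum_{t<T}c(z(t))$ among them. The regret along a trajectory is
$$R_T=\sum_{t<T}c(z(t))-V_T^* .$$

A causal controller is *safe* if it keeps $x(t)\in S$ and $u(t)\in U$ for every plant and disturbance allowed by the assumptions. Controllers are deterministic unless stated otherwise.

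**Problem 1: Safe Learning with Optimal Regret.** Find a safe controller whose worst-case regret has the smallest possible order in $T$.

## IV. Safe Inputs Using Data and Prior Knowledge

The models consistent with the prior and the data form the polytope
$$\Theta_t=\{\theta\in\Theta_0:x(s+1)-\theta z(s)\in W\text{ for all }s<t\},$$
which contains $\theta^*$. Given a nominal input $\bar u(t)\in U$, the *filter* applies
$$u(t)=(1-\sigma(t))\bar u(t)+\sigma(t)Kx(t),\tag{2}$$
where $\sigma(t)$ is the smallest number in $[0,1]$ for which
$$\max_{\theta\in\Theta_t}H_j\theta z(t)+w_j^+\le1\quad\text{for all }j.\tag{3}$$
The vector $z(t)$ is affine in $\sigma(t)$. Dualizing each maximum therefore turns this computation into one linear program, of size linear in $t$.

Let
$$\mu(t)=\max\Big\{0,\ \min_j\big(1-\omega_j-H_jx(t+1)\big)\Big\}$$
measure how far inside $E$ the next state lands.

**Theorem 1.** Under Assumptions 1–4, the following hold for any nominal inputs in $U$, any disturbance and any $T\ge1$.

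(a) The filter is feasible, $x(t)\in S$ and $u(t)\in U$ for all $t$.

(b) $\displaystyle\sum_{t<T:\ \sigma(t)>0}\mu(t)\le CT^\beta$.

(c) The sum of $\sigma(t)$, over the times $t<T$ at which $x(t)\in E$ and $\theta^*(x(t),\bar u(t))+W\subseteq E$, is at most $CT^\beta$.

*Proof:* If $x(t)\in S$, then $\sigma=1$ is feasible by Assumption 4.1. Since $\theta^*\in\Theta_t$, (3) gives $x(t+1)\in S$. Convexity gives $u(t)\in U$. This proves (a).

If $\sigma(t)>0$, minimality makes (3) an equality for some $j$. Every $\theta\in\Theta_{t+1}$ satisfies $H_j\theta z(t)\le H_jx(t+1)-w_j^-$. Therefore
$$\max_{\Theta_t}H_j\theta z(t)-\max_{\Theta_{t+1}}H_j\theta z(t)\ \ge\ 1-\omega_j-H_jx(t+1).$$
The left side is also nonnegative, so it is at least $\mu(t)$. Applying Lemma 1 to the sets $H_j\Theta_t$, separately for each $j$, proves (b).

At the times in (c), Assumption 4.2 gives
$$x(t+1)\in(1-\sigma(t))E+\sigma(t)\lambda E .$$
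Hence $\mu(t)\ge\sigma(t)(1-\lambda)\min_j(1-\omega_j)$, and (c) follows from (b). ∎

The proof explains why no excitation is needed. Whenever the filter intervenes and the state then lands inside $E$, the observation cuts the model set by a comparable amount.

## V. Unifying Safety and Performance Learning

It remains to generate good nominal inputs. We attach an optimal policy to each candidate model, and then show how to search among these policies at low cost.

Subtract a constant so that $c(0)=0$. Write $A_\theta=A+BK$ and
$$\Theta^\lambda=\{\theta\in\Theta_0:A_\theta E+W\subseteq\lambda E\},$$
which contains $\theta^*$. Choose $a\ge1$ with $-E\subseteq aE$, and put
$$\kappa=\frac{1-\lambda}{4(1+a)},\qquad X=(1+\kappa)E,\qquad\lambda_1=\frac{1+\lambda}2,\qquad \bar c=\max_{X\times U}|c|.$$

**Lemma 4.** There are constants $L$ and $\tau$ such that the following hold for every $\theta\in\Theta^\lambda$.

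(a) $A_\theta X+W\subseteq\lambda_1E$. Under $u=Kx$, every trajectory of the model $\theta$ that starts in $S$ is in $E$ after $\tau$ steps.

(b) There are a number $J(\theta)\in[-\bar c,\bar c]$, an $L$-Lipschitz function $h_\theta:\mathbb R^n\to[-L,L]$ and a policy $\pi_\theta:X\to U$ such that, for all $x\in X$ and $w\in W$, the successor $x^+=\theta(x,\pi_\theta(x))+w$ satisfies
$$x^+\in E,\qquad c(x,\pi_\theta(x))+h_\theta(x^+)\le J(\theta)+h_\theta(x).\tag{4}$$

(c) $V_T^*\ge TJ(\theta^*)-L$ for all $T$.

*Proof:* Since $0\in E$, we have $W\subseteq\lambda E$. Thus $A_\theta E\subseteq\lambda E-\lambda E\subseteq(1+a)E$. For $Y=(1+2\kappa)E$, it follows that
$$A_\theta Y+W\subseteq\lambda E+2\kappa(1+a)E=\lambda_1E,\qquad KY\subseteq(1+2\kappa)\lambda U\subseteq U.\tag{5}$$

Also $A_\theta(E-E)\subseteq\lambda(E-E)$. Under $u=Kx$, the state after $k$ steps from $x$ equals $A_\theta^kx$ plus the state reached from $0$ with the same disturbances. The latter lies in $\lambda E$. The former lies in $(1-\lambda)E$ for all $k\ge\tau$, where $\tau$ is uniform over $x\in S$ and $\theta\in\Theta^\lambda$. This proves (a).

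For $x\in X$, let $U_\theta(x)=\{u\in U:\theta(x,u)+W\subseteq E\}$. This set is compact, and it contains $Kx$ by (5). Define
$$(\mathcal Tv)(x)=\inf_{u\in U_\theta(x)}\Big[c(x,u)+\sup_{w\in W}v(\theta(x,u)+w)\Big],\qquad v_k=\mathcal T^k0 .$$
Put $\rho=(1+a)/(1+a+2\kappa)$ and $L_0=\operatorname{diam}(Y\times U)/(1-\rho)$. We claim that
$$v_k(x')\le v_k(x)+L_0\eta\tag{6}$$
whenever $x,x'\in X$ and $x'=(1-\eta)x+\eta y$ with $y\in Y$ and $\eta\in[0,1]$.

The claim is trivial for $k=0$. For the induction step, take $u\in U_\theta(x)$ and set $u'=(1-\eta)u+\eta Ky$. By (5), $u'\in U_\theta(x')$. The two stage costs differ by at most $\eta(1-\rho)L_0$. Under a common disturbance, the successors satisfy $x'_+=(1-\eta)x_++\eta y_+$ with $x_+,y_+\in E$. Equivalently,
$$x'_+=(1-\rho\eta)x_++\rho\eta y',\qquad y'=\frac{y_+-(1-\rho)x_+}{\rho}\in\frac{1+(1-\rho)a}{\rho}E=Y .$$
The induction hypothesis gives $v_k(x'_+)\le v_k(x_+)+\rho\eta L_0$. Adding the two differences proves (6) for $k+1$.

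Taking $\eta=1$ in (6) gives $\max_Xv_k-\min_Xv_k\le L_0$. If $x'-x\in\eta\kappa E$ with $0<\eta\le1$, we may take $y=x+(x'-x)/\eta\in Y$. Since $0$ is interior to $E$, the functions $v_k$ therefore have a common Lipschitz constant.

The operator $\mathcal T$ is monotone and commutes with adding constants. Hence $\max_Xv_k$ is subadditive in $k$ and $\min_Xv_k$ is superadditive. By Fekete's lemma, they have a common growth rate $J=J(\theta)\in[-\bar c,\bar c]$, with $\min_Xv_k\le kJ\le\max_Xv_k$. Thus $|v_k-kJ|\le L_0$.

The equi-Lipschitz functions $h_l=\inf_{k\ge l}(v_k-kJ)$ increase uniformly to a function $h_\theta$, and $\mathcal Th_l\le J+h_{l+1}$. Therefore $\mathcal Th_\theta\le J+h_\theta$. Let $\pi_\theta(x)$ attain the infimum in $\mathcal Th_\theta(x)$, and extend $h_\theta$ to $\mathbb R^n$ by composing it with the projection onto $X$. This proves (b).

For $\theta=\theta^*$, dynamic programming gives $V_T^*=v_T(x(0))$, which proves (c). ∎

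For a sample $(z,y)$ with $|z|\le Z$, define the *misfit* of a model by
$$e_\theta(z,y)=\max\Big\{0,\ \max_i\big(G_i(y-\theta z)-g_i\big)\Big\}.$$
It is convex and $Z$-Lipschitz in $\theta$, and it vanishes at $\theta^*$ on every observed sample. Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Thus
$$\operatorname{dist}(y,\theta z+W)\le Ce_\theta(z,y).\tag{7}$$

Fix $\varepsilon\in(0,1]$, $\nu>0$ and a finite set $\mathcal N\subseteq\Theta_0$. Call $\theta\in\mathcal N$ *$\nu$-central* if every possible sample on which its misfit exceeds $2\varepsilon$ gives misfit greater than $\varepsilon$ to at least $\nu$ members of $\mathcal N$. Refuting a central model thus refutes many models. For fixed $\nu$, the set of central members can only shrink when members are deleted from $\mathcal N$.

**Lemma 5.** There is a constant $C_0\ge1$ such that at most $M\nu$ members of $\mathcal N$ are not $\nu$-central, where $M=C_0\varepsilon^{-(r-1)/2}$.

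*Proof:* For each noncentral $\theta$, choose a sample $(z,y)$ that witnesses this, and a row $i$ that attains its misfit. The affine function
$$p\mapsto G_iy-pz-g_i-\varepsilon$$
exceeds $\varepsilon$ at $p=G_i\theta$. It is positive at $p=G_i\theta'$ for fewer than $\nu$ members $\theta'\in\mathcal N$.

For each $i$, apply Lemma 2 to these functions on the affine hull of $G_i\Theta_0$, whose dimension is at most $r$. In total, at most $M$ functions are selected. Each noncentral member makes one of them positive, and each is positive for fewer than $\nu$ members. ∎

Algorithm 1 maintains a lower bound $\ell$ on $J(\theta^*)$. It tries models whose optimal cost is only slightly above $\ell$, and raises $\ell$ once all of them have been refuted. The increments $\Delta_i>0$ are specified in Theorem 2.

---

**Algorithm 1: Safe Learning Without Excitation**

Initialize $\ell=-\bar c$. Phase $i=0,1,\dots$ lasts $T_i=2^i$ time steps and uses $\varepsilon=T_i^{-2/(r+1)}$ and $M=C_0T_i^\beta$. Each phase starts at Step 1 and is interrupted when its time is used up.

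1. **Start a level.** Let $\mathcal N$ be a maximal $(\varepsilon/Z)$-separated subset of $\{\theta\in\Theta_t\cap\Theta^\lambda:J(\theta)\le\ell+\Delta_i\}$.
2. If $\mathcal N$ is empty, increase $\ell$ by $\Delta_i$ and go to Step 1. Otherwise **start a round** with $\nu=|\mathcal N|/(2M)$.
3. Let $\mathcal C$ be the set of $\nu$-central members of $\mathcal N$. If $\mathcal C$ is empty, go to Step 2.
4. Choose $\theta_t\in\mathcal C$ minimizing $h_\theta(x(t))$. Set $\bar u(t)=\pi_{\theta_t}(x(t))$ if $x(t)\in X$, and $\bar u(t)=Kx(t)$ otherwise.
5. Apply the filter (2), observe $x(t+1)$, and compute $e(t)=e_{\theta_t}(z(t),x(t+1))$.
6. If $e(t)>2\varepsilon$, delete from $\mathcal N$ all members whose misfit on this sample exceeds $\varepsilon$. Advance $t$ and go to Step 3.

---

Suppose that $J(\theta^*)\le\ell+\Delta_i$ when a level starts. Then $\mathcal N$ contains a model within $\varepsilon/Z$ of $\theta^*$, and this model is never deleted. Hence
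$$\ell\le J(\theta^*)\quad\text{at all times.}\tag{8}$$
By Lemma 5, every round starts with a central member. Together with (8), this shows that the algorithm always produces its next input.

Let $\ell(t)$ and $\Delta(t)$ be the values in use at time $t$. Put $\Phi_t=\min_{\theta\in\mathcal C}h_\theta$, where $\mathcal C$ is the set used in Step 4 at time $t$, and put $b_i=T_i^\beta+i$.

**Lemma 6.** There are constants $C_1$ and $C_*$, independent of the $\Delta_i$, such that
$$q(t)=\Phi_t(x(t))-\Phi_t(x(t+1))+C_1e(t)$$
has the following properties.

(a) $\displaystyle\sum_{t<T}c(z(t))\le\sum_{t<T}\big(\ell(t)+\Delta(t)+q(t)\big)+CT^\beta$.

(b) The sum of $q(t)-2C_1\varepsilon$ over any level of phase $i$, complete or interrupted, is at most $C_*b_i$.

*Proof:* Let $o(t)=1$ if $x(t)\notin X$, and $o(t)=0$ otherwise. We first show that
$$c(z(t))\le\ell(t)+\Delta(t)+\Phi_t(x(t))-\Phi_t(x(t+1))+C\big(\sigma(t)+e(t)+o(t)\big).\tag{9}$$
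If $o(t)=1$, this follows from the boundedness of $c$ and $\Phi_t$, and from $\ell(t)\ge-\bar c$.

If $o(t)=0$, then $|u(t)-\bar u(t)|\le C\sigma(t)$. By (7), $x(t+1)$ is within $C(\sigma(t)+e(t))$ of a successor appearing in (4) for the model $\theta_t$. Now (9) follows from (4), Lipschitz continuity, and the relations
$$J(\theta_t)\le\ell(t)+\Delta(t),\qquad\Phi_t(x(t))=h_{\theta_t}(x(t)),\qquad\Phi_t\le h_{\theta_t}.$$

Next we bound $\sigma$ and $o$. If $o(t)=1$, the filter accepts $Kx(t)$, so $\sigma(t)=0$. If $o(t)=0$, Lemma 4 gives
$$\theta_tz(t)+W\subseteq\big(1-(1-\lambda_1)\sigma(t)\big)E.\tag{10}$$
By (7), $\mu(t)\ge\gamma\sigma(t)-Ce(t)$. Theorem 1(b) then yields
$$\sum_{t<T}\sigma(t)\le CT^\beta+C\sum_{t<T}e(t).$$
The set $E$ is at positive distance from the complement of $X$. By (7) and (10), a step that leaves $X$ therefore has $e(t)\ge\gamma$. By Lemma 4(a), the resulting excursion lasts at most $\tau$ steps. Since $x(0)\in X$, we get $\sum_{t<T}o(t)\le C\sum_{t<T}e(t)$. Summing (9) proves (a).

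For (b), consider one round. Each deletion step removes at least $\nu$ members, because $\theta_t$ is central. The round therefore has at most $2M$ deletion steps.

Within the round, $\mathcal C$ only shrinks, so $\Phi_t$ only increases, and it changes only after deletion steps. Telescoping and Lemma 3 give
$$\sum_{t\text{ in the round}}\big[\Phi_t(x(t))-\Phi_t(x(t+1))\big]\le2L+CM^{n/(n+1)}.\tag{11}$$

Let $t_1<\dots<t_N$ be the deletion steps of the round. Let $\Theta^{(k)}$ be the set of models in $\Theta_0$ with misfit at most $\varepsilon$ on the first $k$ of these samples. These sets are nested, compact and convex. They contain $\theta^*$, and $\theta_{t_k}\in\Theta^{(k-1)}$. If row $j$ of $G$ attains $e(t_k)$, then
$$\max_{\Theta^{(k-1)}}G_j\theta(-z(t_k))-\max_{\Theta^{(k)}}G_j\theta(-z(t_k))\ \ge\ e(t_k)-\varepsilon\ \ge\ \tfrac12e(t_k).$$
Lemma 1, applied to each row, gives $\sum_ke(t_k)\le CM^\beta$. At all other steps, $e(t)\le2\varepsilon$. With (11), the round contributes at most $CM^\alpha$ to the sum in (b), where
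$$\alpha=\max\{n/(n+1),\beta\}<1 .$$

When a round is completed, no member is central. By Lemma 5, at most $M\nu$ members remain, which is half the number present at its start. Initially $|\mathcal N|\le(C/\varepsilon)^{n(n+m)}$, so a level has at most $C(i+1)$ rounds. Its total contribution is at most $C(i+1)T_i^{\alpha\beta}$. This is at most $C_*b_i$, both when $\beta>0$ and when $\beta=0$. ∎

**Theorem 2.** Let Assumptions 1–4 hold, and let $c$ be 1-Lipschitz. Algorithm 1 with $\Delta_i=2C_*b_i/T_i$ is safe. For every disturbance sequence and every $T\ge1$,
$$R_T\le\begin{cases}C\,T^{(r-1)/(r+1)},&r\ge2,\\ C\log^2(2T),&r=1.\end{cases}$$

*Proof:* Safety follows from Theorem 1(a).

Stop the algorithm after $T$ steps, and let $I\le\log_2T$ be the last phase. Write $J^*=J(\theta^*)$. Let $\xi_i$ and $\xi_{i+1}$ be the values of $J^*-\ell$ at the start and end of phase $i$. By (8) they are nonnegative, and $\xi_0\le2\bar c$.

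Phase $i$ has at most $1+\xi_i/\Delta_i$ levels, and $\varepsilon T_i=T_i^\beta\le b_i$. Lemma 6(b) therefore gives
$$\sum_{t\text{ in phase }i}q(t)\le(C_*+2C_1)b_i+\tfrac12T_i\xi_i.\tag{12}$$

Throughout the phase, $\ell(t)+\Delta(t)-J^*\le\Delta_i-\xi_{i+1}$. For $i<I$, it follows that
$$\sum_{t\text{ in phase }i}\big(\ell(t)+\Delta(t)-J^*\big)\le2C_*b_i-\tfrac12T_{i+1}\xi_{i+1}.\tag{13}$$
For $i=I$, the same sum is at most $2C_*b_I$.

The negative term in (13) cancels the last term of (12) for the next phase. In other words, the cost of raising $\ell$ is repaid by the earlier steps, which ran at a level below $J^*$. Lemmas 6(a) and 4(c) now give
$$R_T\le L+\bar c+C\sum_{i=0}^Ib_i+CT^\beta .$$
Finally, $\sum_{i\le I}b_i\le CT^\beta$ if $r\ge2$, and $\sum_{i\le I}b_i\le C\log^2(2T)$ if $r=1$. ∎

**Remark 1.** Theorem 2 covers the contraction objective of [1] in a time-averaged form. Suppose an unknown gain $K^*$ satisfies $K^*S\subseteq U$ and $(A^*+B^*K^*)S+W\subseteq\lambda^*S\subseteq E$. Take $c$ proportional to $\max_jH_jx$. For $r\ge2$,
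$$\frac1T\sum_{t<T}\max_jH_jx(t)\le\lambda^*+CT^{-2/(r+1)} .$$
This holds even if $\Theta_t$ never becomes small enough to certify $K^*$.

## VI. Limits of Safe Learning

We first show that the exponent is optimal. Randomization, a weaker safety requirement and disturbances fixed in advance do not improve it.

**Theorem 3.** For each $r\ge2$, there is a fixed problem with this value of $r$ and with $n=r+1$, $m=1$, such that every plant in $\Theta_0$ satisfies Assumptions 1–4 and the following holds. Let $T\ge2$. Consider any randomized causal controller that, for each plant in $\Theta_0$ and each fixed disturbance sequence, keeps the state in $S$ through time $T$ with probability at least $1/2$. Then, for some plant and some fixed disturbance sequence,
$$\mathbb E\,R_T\ge\gamma\,T^{(r-1)/(r+1)} .$$

*Proof:* Let $\delta=1/(64r)$ and $x=(y,p)\in\mathbb R\times\mathbb R^r$. Consider
$$y(t+1)=a\cdot p(t)+u(t)+w^y(t),\qquad p(t+1)=w^p(t),\qquad x(0)=0,$$
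with unknown $a\in[0,8\delta]^r$ and
$$W=[-\delta,\delta]\times[-1,1]^r,\qquad S=[-1,1]\times[-4,4]^r,\qquad U=[-1,1].$$
Then $E=[-1+2\delta,1-2\delta]\times[-2,2]^r$. We have $|a\cdot p|\le1/2$ on $S$ and $|a\cdot p|\le1/4$ on $E$. Hence Assumption 4 holds for every $a$, with $K=0$ and $\lambda=1/2$.

Put $u^\circ=1-3\delta$ and $c=|u-u^\circ|$. Let the true parameter be $a=0$. The input $u\equiv u^\circ$ keeps the state in $E$, so $V_T^*=0$.

For an integer $N\ge1$, set $\varepsilon=1/(2N)$. The nonnegative orthant contains at least $\gamma N^{(r-1)/2}$ unit vectors at mutual distances at least $N^{-1/2}$. Their pairwise inner products lie in $[0,1-\varepsilon]$. Multiply each of them by each radius $\frac12+l\varepsilon$, $l=1,\dots,N$, and list the resulting points in order of increasing radius. For a suitable $N\le CT^{2/(r+1)}$, there are at least $T$ points. Choose $w^p$ so that $p(1),p(2),\dots$ follow this list, and set $w^y\equiv\delta$.

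Fix $1\le t<T$, and write $p(t)=\rho v$ with $|v|=1$. Every earlier point has either radius at most $\rho-\varepsilon$ or a different direction. Since $\rho\le1$,
$$0\le v\cdot p(s)\le\rho(1-\varepsilon)\qquad(s<t).$$
The alternative parameter $a_t=2\delta v/(\rho(1-\varepsilon))$ belongs to $[0,8\delta]^r$, and
$$0\le a_t\cdot p(s)\le2\delta\quad(s<t),\qquad a_t\cdot p(t)\ge2\delta+2\delta\varepsilon .$$

Drive this alternative plant with the same $w^p$, with $w^y(s)=\delta-a_t\cdot p(s)\in[-\delta,\delta]$ for $s<t$, and with $w^y(t)=\delta$. For any inputs, it produces the same states as the true plant through time $t$. The input $u(t)$ therefore has the same distribution in both cases.

Under the alternative, $y(t+1)\ge u(t)+3\delta+2\delta\varepsilon$. The safety requirement thus forces $u(t)\le u^\circ-2\delta\varepsilon$ with probability at least $1/2$. Summing over $t$ on the true plant gives
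$$\mathbb E\,R_T\ge(T-1)\delta\varepsilon\ge\gamma T^\beta .\qquad\blacksquare$$

With nominal input $u^\circ$, the same example shows that Theorem 1(c) is sharp.

We next show that the benchmark set is maximal for every geometry. The successors of a state–input pair form a translate of $W$. Enlarging $E$ within $S$ can therefore help the benchmark only if the larger set contains a translate of $W$ that $E$ does not contain.

**Theorem 4.** Let $S$ and $W$ be as in Assumptions 2 and 3, with all $\omega_j<1$ and $W\subseteq\lambda E$, as Assumption 4 requires. Suppose that $p+W\subseteq S$ but $p+W\not\subseteq E$. There are a single-input problem satisfying Assumptions 1–4 with $r=1$, a true plant and a disturbance sequence with the following properties. A constant input keeps $x(t)\in p+W$ for all $t\ge1$ at zero cost, whatever the disturbance. On the stated sequence, every safe controller has $T$-step cost at least $\gamma T$.

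*Proof:* Choose $j$ with $H_jp+w_j^+>1-\omega_j$. Let $v^\pm\in W$ attain $w_j^\pm$, and put $d=v^+-v^-$. Take
$$A=0,\qquad B\in\{p+sd:0\le s\le1\},\qquad U=[0,1],\qquad c=1-u,$$
with $K=0$ and $x(0)=0$. Every such plant satisfies the assumptions. Let $B^*=p$ and $w\equiv v^+$. The input $u\equiv1$ has the stated property.

Fix a safe controller and a time $t$. The alternative $B=p+d$ produces the same history through time $t$ under the disturbances $v^+-u(s)d\in W$, $s<t$. Its next disturbance may be $v^+$, so safety requires
$$u(t)(H_jp+\omega_j)+w_j^+\le1 .$$
Since $H_jp+\omega_j>1-w_j^+>0$, the input $u(t)$ is bounded by a constant smaller than $1$. ∎

**Remark 2.** Assumption 4.2 cannot be relaxed to $\lambda=1$. Take $S=[-1,1]$ and $W=E=[-\frac13,\frac13]$. Let $A=0$, $B\in[0,\frac43]$, $U=[0,1]$, $K=0$ and $c=1-u$. For $B^*=0$, we have $V_T^*=0$. Under $w\equiv\frac13$, the alternative $B=\frac43$ remains consistent as long as $u\le\frac12$, and its consistency forces $u\le\frac12$. Hence every safe controller has $R_T\ge T/2$.

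**Remark 3.** The exponent must tend to $1$ with $r$ even if the benchmark stays far from the boundary of $E$ and safety is dropped. Let $r\ge4$, $0<\delta\le1/8$ and
$$x(t+1)=b\cdot u(t)+w(t),\qquad |w|\le\delta,\qquad b\in[-\delta,\delta]^r,$$
with $U=\mathbb B\subset\mathbb R^r$, $S=[-1,1]$, $x(0)=0$ and $c=x$.

For a suitable $\varepsilon=\gamma T^{-2/(r-1)}\le1$, there are $T$ unit vectors $v$ whose caps $\{u\in U:v\cdot u>1-\varepsilon\}$ are disjoint. Feed a deterministic controller the states $x(t)=\delta\varepsilon$, $t\ge1$. Its first $T-1$ inputs miss the cap of some $v$. These states are then produced by $b=-\delta v$ and the admissible disturbances $w(t)=\delta(\varepsilon+v\cdot u(t))$.

The input $u\equiv v$ keeps $x\in[-2\delta,0]$, so $V_T^*\le0$. Hence $R_T\ge(T-1)\delta\varepsilon$, which is of order $T^{(r-3)/(r-1)}$.

## VII. Analytical Example

Consider
$$x(t+1)=0.8x(t)+bu(t)+w(t),\qquad b\in[-1,1],\qquad|w|\le0.1,$$
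with $S=U=[-1,1]$, $x(0)=0$, $c=|x|$ and true value $b^*=1/2$. Here $r=1$ and $E=[-0.8,0.8]$. Assumption 4 holds with $K=0$ and $\lambda=0.925$.

Suppose first that the controller repeatedly minimizes the robust contraction factor over the consistent models, which is the principle used in [1]. For a gain $k$, this factor is initially $0.9+|k|$, so the minimizer is $k=0$. Zero inputs reveal nothing about $b$, and the same gain is chosen forever. Under $w\equiv0.1$, the average cost tends to $0.5$.

With the model known, $u=-1.6x$ keeps $|x|\le0.1$, so $V_T^*\le0.1T$. By Theorem 2, Algorithm 1 never leaves $S$ and guarantees
$$\frac1T\sum_{t<T}|x(t)|\le0.1+\frac{C\log^2(2T)}T$$
for every disturbance sequence.

## VIII. Conclusion

Given a backup gain that is robustly safe and contracts the eroded set on the true plant, safe learning requires neither excitation nor boundary-visiting disturbances. Not knowing the model has two costs: the benchmark must be confined to $S\ominus(W-W)$, and the worst-case regret is of order $T^{(r-1)/(r+1)}$ for $r\ge2$. Neither can be reduced in general. The safety filter is a linear program, whereas Algorithm 1 solves dynamic programs over a net of models. An efficient performance layer and the exact logarithmic order for $r=1$ remain open.
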